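# A mean-field representation of hierarchical and diffusion models by one-layer variational autoencoders

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that a variational autoencoder with one latent layer, a standard normal prior, an isotropic Gaussian decoder and a diagonal Gaussian encoder can match the evidence lower bound of a hierarchical or diffusion model to within $\varepsilon$, using networks that are only polynomially larger. Its latent dimension equals the data dimension. The data need not be smooth and the generator need not be invertible. When the layers of the hierarchy have dimension proportional to that of the data, as in diffusion models, all inverse variances and Lipschitz constants also remain polynomial. In general, the required precision grows linearly with the width of the hierarchy and only logarithmically with its depth, and we prove that the dependence on the width is optimal among black-box conversions. As a consequence, maximizing the ordinary evidence lower bound learns, from polynomially many samples, every Gaussian-smoothed bounded distribution that has accurate denoisers of polynomial size.

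## 1 Introduction

Consider the variational autoencoder (VAE) of Kingma and Welling (2014) and Rezende et al. (2014) for data $x\in\mathbb R^d$,

$$
z\sim\mathcal N(0,I_d),\qquad x\mid z\sim\mathcal N(f(z),\sigma^2I_d),\qquad q(z\mid x)=\prod_{j=1}^d\mathcal N\big(z_j;\mu_j(x),s_j(x)^2\big),\tag{1}
$$

with neural networks $f,\mu,s$ and noise level $\sigma>0$. We call $V=(f,\mu,s,\sigma)$ a *standard VAE*. It is trained by maximizing the evidence lower bound (ELBO) $L_V(x)=E_q\log\{p_V(x,z)/q(z\mid x)\}$. For data with density $p$, this amounts to minimizing

$$
\operatorname{Gap}(V)=E_p[\log p(X)-L_V(X)]=\mathrm{KL}(p\|p_V)+E_p\,\mathrm{KL}\big(q(\cdot\mid X)\,\|\,p_V(\cdot\mid X)\big).\tag{2}
$$

A small gap thus requires a generator that fits the data and whose posterior is nearly a product of normal distributions.

The second requirement has long been regarded as a main limitation of (1) (Rezende and Mohamed, 2015; Burda et al., 2016). It has led to autoregressive encoders (Kingma et al., 2016) and deep hierarchies of latent variables (Sønderby et al., 2016; Vahdat and Kautz, 2020; Child, 2021). Diffusion models are also such hierarchies, with a very large number of layers (Sohl-Dickstein et al., 2015; Ho et al., 2020; Kingma et al., 2021). To our knowledge, it has remained open whether these models have expressive power that moderately larger networks in (1) could not supply.

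Existing theory points in both directions. Dai and Wipf (2019) prove that Gaussian VAEs can asymptotically recover a positive density together with the posterior, but they allow a full encoder covariance and networks of unbounded size. Tang and Yang (2021) give excess risk bounds and stress the role of the covariance matrices. Pareek and Risteski (2022) construct small encoders for strongly invertible generators, and show under complexity assumptions that other generators can require exponentially large ones. Child (2021) represents autoregressive models by VAEs with $d$ stochastic layers. On the negative side, an exactly tight ELBO confines the decoder to a small class (Shekhovtsov et al., 2022). For a fixed smooth invertible decoder, the last term of (2) persists as $\sigma\to0$ unless the Jacobian has orthogonal columns (Reizinger et al., 2022). The question we settle is *whether the ELBO of a hierarchical model can be matched by a standard VAE of polynomially related size*.

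The answer is yes. Rather than approximating the posterior of the given model, we change variables until the posterior factorizes. Each layer is replaced by its residual given the next layer, and this residual is reused as the noise that generates the following layer. The first noise variable is read from the low-order digits of $x$, so the dimension never grows.

The main obstacle is that recycled noise has the wrong distribution unless the model is exact, and the resulting errors can compound. We insert a random shift between layers. Every fixed choice of shifts defines a valid model, and the average of its log-likelihood over the shifts is *exactly* the ELBO of the hierarchy. A first moment bound then shows that the precision needed hardly increases with depth. Finally, we realize the change of variables by diagonal affine maps between small boxes, on which a mean-field encoder is almost exact.

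Several ingredients have precedents. Recovering encoder noise is the principle of bits-back coding (Hinton and van Camp, 1993; Townsend et al., 2019), and Bit-Swap (Kingma et al., 2019) reuses it from layer to layer. Neal (2012) and Murray and Elliott (2012) turn Markov transitions into bijections by means of a shifted uniform variable. Huang et al. (2020) view VAEs as flows on a space padded with the latent variables. Passing to linear residuals before making a factorized approximation is done by Tan (2021) and Castillo et al. (2024). Our contributions are the conversion to the restricted form (1), a guarantee that holds however inaccurate the hierarchy is, and upper and lower bounds on the precision required.

**Organization.** Section 2 describes the construction, Section 3 states the guarantees and Section 4 discusses their scope. The proofs are in Appendix A.

**Notation.** We write $|\cdot|$ for the Euclidean norm of a vector and the volume of a set, and $|\cdot|_\infty$ for the maximum norm, to which all Lipschitz constants refer. The standard normal density on $\mathbb R^d$ is $\phi_d$, and $\Phi$ is the univariate distribution function. Scalar functions, products and reduction modulo 1 act on vectors coordinatewise. A *network* is a feedforward ReLU network with rational weights, and its *size* is the length of its description in bits. The letters $C,c$ denote positive universal constants that may change from line to line.

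## 2 Methodology

We first explain noise recycling in a simple continuous case, where it gives an exact normalizing flow. We then give the general version and turn it into a standard VAE.

### 2.1 Gaussian hierarchies and noise recycling

**Definition 1 (Gaussian hierarchy).** A Gaussian hierarchy $H$ of depth $T\ge1$ and layer dimension $m\ge d$ has variables $w_0=x\in\mathbb R^d$ and $w_1,\dots,w_T\in\mathbb R^m$, with

$$
p_H(x,w)=p_{T+1}(w_T)\prod_{t=1}^Tp_t(w_{t-1}\mid w_t),\qquad q(w\mid x)=\prod_{t=1}^Tq_t(w_t\mid w_{t-1}).
$$

Each kernel generates its coordinates in a fixed order from normal distributions $\mathcal N(a_j,b_j^2)$. Here $a_j$ and $b_j$ are networks whose inputs are the conditioning variable and the earlier coordinates; $b_j$ may also be the square root of a rational constant. The size $S\ge Tm$ of $H$ is the total size of these functions.

For $A\ge2$, we call $H$ *$A$-regular* if all $a_j,b_j$ are $A$-Lipschitz, $|a_j(0)|\le A$, $1/A\le b_j\le A$, and $E_q[\,|w|_\infty\mid x]\le A(1+|x|_\infty)$.

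The ELBO $L_H$ and $\operatorname{Gap}(H)$ are defined as for $V$. Diffusion models have $m=d$. Top-down hierarchies with skip connections are covered by taking $T=1$ and collecting all latent variables in $w_1$.

Suppose for now that $m=d$, that $q_t(\cdot\mid w)=\mathcal N(a_t(w),\operatorname{diag}b_t(w)^2)$, and that $p_t(\cdot\mid w')=\mathcal N(\tilde a_t(w'),\operatorname{diag}\tilde b_t(w')^2)$. Given a shift $c_t\in[0,1)^d$, map $(w,u)\in\mathbb R^d\times[0,1)^d$ to

$$
w'=a_t(w)+b_t(w)\,\Phi^{-1}(u+c_t\bmod 1),\qquad u'=\Phi\Big(\frac{w-\tilde a_t(w')}{\tilde b_t(w')}\Big).\tag{3}
$$

This is a bijection up to null sets. Compose these maps for $t=1,\dots,T$, and let $p_c(x,u)$ be the density that the composition sends to $p_{T+1}\otimes\mathrm{Unif}$.

**Proposition 1.** *If the shifts are independent and uniform, then $E_c\log p_c(x,u)=L_H(x)$ for all $(x,u)$. Hence, for every data density $p$, some fixed $c$ satisfies $\mathrm{KL}(p\otimes\mathrm{Unif}\,\|\,p_c)\le\operatorname{Gap}(H)$.*

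A deterministic invertible sampler in dimension $2d$, which calls each network once, therefore inherits the error bound of the whole stochastic hierarchy. It is not yet of the form (1): it has $d$ extra coordinates, its Jacobian is not diagonal, and its Lipschitz constant is uncontrolled. We remove these defects by working with discrete layers.

### 2.2 The general case

Divide $[0,1)^d$ into *cells*, which are cubes of side $2^{-\beta}$ for an integer $\beta\ge1$. Let $[x]$ be the cell containing $x$.

**Definition 2 (Finite hierarchy).** In a finite hierarchy of depth $T\ge1$ and width $B\ge d\beta$, the variable $w_0$ is a cell, $w_1,\dots,w_T$ are strings of $B$ bits, and $w_{T+1}$ takes a single value. There are kernels $Q_t(w_t\mid w_{t-1})$ and $P_t(w_{t-1}\mid w_t)$ for $1\le t\le T+1$, so that $P_{T+1}$ is the prior. Given $w_0$, the observation is uniform on that cell.

Each kernel is supplied in *interval form*. For each conditioning value, $[0,1)$ is partitioned into half-open intervals, one per outcome, whose lengths are the probabilities. We denote them by $I^Q_t(w'\mid w)$ and $I^P_t(w\mid w')$. Boolean circuits return the interval of a given outcome and the outcome whose interval contains a given point. The size $S\ge\max(T,B)$ bounds the total size of these circuits, and all endpoints are multiples of $2^{-S}$.

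This is the access used by an arithmetic coder, and it places no restriction on the shape of the kernels. The ELBO is

$$
L_H(x)=E_Q\big[\log(2^{d\beta}\lambda_{T+1})\,\big|\,w_0=[x]\big],\qquad \lambda_t=\prod_{i=1}^t\frac{P_i(w_{i-1}\mid w_i)}{Q_i(w_i\mid w_{i-1})}.\tag{4}
$$

Fix $\varepsilon\in(0,1/2]$ and a sufficiently small universal constant $c_0$. Let $\alpha$ be the largest power of $1/2$ such that

$$
\alpha\le2^{-B/d},\qquad \alpha\le c_0\Big(\frac{\varepsilon}{BT}\Big)^2.\tag{5}
$$

Put $\eta=\alpha^{3d}$ and $K=S+B+\log_2(1/\alpha)$. Draw $c_1,\dots,c_{T+1}$ independently and uniformly from the multiples of $2^{-K}$ in $[0,1)$.

The analogue of (3) is the following map $G_t(w,r)=(w',r')$, where $r\in[0,1)$ is now a scalar. Set $\rho=r+c_t\bmod1$ and find $w'$ with $\rho\in I^Q_t(w'\mid w)$. Let $r'$ be the image of $\rho$ under the increasing affine bijection from $I^Q_t(w'\mid w)$ to $I^P_t(w\mid w')$. If the latter interval is empty, the map is undefined. On its domain $G_t$ is injective: from $(w',r')$ one recovers $w$, then $\rho$, then $r$.

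Divide each cell into $1/\eta$ *blocks* of side $2^{-\beta}\alpha^3$. Algorithm 1 assigns a subinterval of $[0,1)$ to each block. Throughout, cubes are numbered lexicographically from zero.

> **Algorithm 1.** *The interval $J(\Gamma)$ of a block $\Gamma$.*
>
> 1. If $\Gamma$ is block number $i$ of the cell $w_0$, set $r_0=i\eta$ and $\lambda_0=1$.
> 2. For $t=1,\dots,T+1$, compute $\rho_t=r_{t-1}+c_t\bmod 1$, $(w_t,r_t)=G_t(w_{t-1},r_{t-1})$ and $\lambda_t$.
> 3. Call $\Gamma$ *broken* if some step is undefined, or if $[\rho_t,\rho_t+\eta\lambda_{t-1})\not\subseteq I^Q_t(w_t\mid w_{t-1})$ for some $t$.
> 4. Set $J^0=\alpha|\Gamma|\cdot[j,j+1)$, where $j$ is the number of $\Gamma$ among all blocks. If $\Gamma$ is broken, return $J^0$.
> 5. Otherwise set $J^1=\alpha+(1-\alpha)\cdot[r_{T+1},r_{T+1}+\eta\lambda_{T+1})$. Return the longer of $J^0$ and $J^1$, choosing $J^0$ in a tie.

We write $\psi(x)=|J(\Gamma)|/|\Gamma|$ for $x\in\Gamma$. The function $\log\psi$ is the log-likelihood that the VAE will reproduce.

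### 2.3 The mean-field encoder and its decoder

The intervals $J(\Gamma)$ are exponentially short in $d$, so we spread each of them over $d$ latent coordinates. Partition $[0,1)$ into *atoms* of length $\alpha^{6d}$. Partition $[\alpha,1-\alpha)^d$ into the same number of equal cubes, and identify the $i$th atom with the $i$th cube. Divide each block into $\alpha^{-7d}$ *tiles* of side $h=2^{-\beta}\alpha^{10}$.

Suppose that $J(\Gamma)$ contains $n_\Gamma$ whole atoms. Split each of the corresponding cubes into $\nu^d$ equal small cubes, where

$$
\nu=\big\lceil\alpha^{-7}n_\Gamma^{-1/d}\big\rceil.
$$

There are then at least as many small cubes as tiles in $\Gamma$. Order the small cubes first by atom and then lexicographically, and give the $i$th small cube to the $i$th tile. Applying $\Phi^{-1}$, each tile $\Theta$ receives an axis-parallel box $Z\subset\mathbb R^d$, with side lengths $\Delta_1,\dots,\Delta_d$.

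Let $F_\Theta$ be the increasing diagonal affine map taking $Z$ onto $\Theta$. For $x\in\Theta$, let $\bar x$ be the nearest point of $\Theta$ at distance at least $2h^4$ from its boundary. The ideal decoder and encoder are

$$
\sigma=h^5,\qquad f^*=F_\Theta\ \text{ on }Z,\qquad \mu^*(x)=F_\Theta^{-1}(\bar x),\qquad s^*_j(x)=\sigma\Delta_j/h.\tag{6}
$$

Our standard VAE consists of network approximations to these functions.

## 3 Theoretical guarantees

A bound on size alone would allow exponentially small variances, so we also track numerical conditioning. We say that $V$ is *$M$-conditioned* if $\sigma$ and all $s_j$ take values in $[1/M,M]$, the coordinates of $f$ and $\mu$ are bounded by $M$, and $f,\mu,s$ are $M$-Lipschitz. Our main result is the following.

**Theorem 1.** *Let $H$ be an $A$-regular Gaussian hierarchy of depth $T$, layer dimension $m$ and size $S$, and let $\varepsilon\in(0,1/2]$. A randomized algorithm outputs a standard VAE $V$ such that*

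$$
E\,L_V(x)\ge L_H(x)-\varepsilon\qquad\text{for every }x\in[-A,A]^d.
$$

*The running time and the size of $V$ are at most $(S+\log(A/\varepsilon))^C$, and $V$ is $M$-conditioned with*

$$
M=(AmT/\varepsilon)^{Cm/d}.
$$

*In particular, for every data density on $[-A,A]^d$, one such $V$ satisfies $\operatorname{Gap}(V)\le\operatorname{Gap}(H)+\varepsilon$.*

The algorithm does not see the data distribution, and $H$ need not fit the data well. The size bound remains polynomial even for exponentially large $A$. If $m=O(d)$, then $M$ is polynomial in $A,d,T$ and $1/\varepsilon$. There is no conflict with the negative results quoted in the introduction, which either hold the decoder fixed or require an exactly tight ELBO.

Theorem 1 is derived from a version for kernels of arbitrary shape.

**Theorem 2.** *Let $H$ be a finite hierarchy of depth $T$, width $B$ and size $S$, and let $\varepsilon\in(0,1/2]$. In time $(S+\log(1/\varepsilon))^C$, a randomized algorithm outputs an $M$-conditioned standard VAE $V$ with*

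$$
\log M\le C\Big(\frac Bd+\log\frac{dT}\varepsilon\Big),\tag{7}
$$

*such that $E\operatorname{Gap}(V)\le\operatorname{Gap}(H)+\varepsilon$ for every data density on $[0,1)^d$ that is constant on cells.*

Densities that are constant on cells are those of uniformly dequantized discrete data.

We next specialize to diffusion models. Let $X_*$ have any distribution on $[-1,1]^d$, and let $\tau\le1$ be a power of $1/2$. The data density $p$ is that of $X_*+\tau\xi$, where $\xi\sim\mathcal N(0,I_d)$ is independent of $X_*$. For $0\le t\le T$, put $\gamma_t=\tau^{-2}(1-t/(T+1))$ and $W_t=X_*+\gamma_t^{-1/2}\xi$.

**Corollary 3 (Diffusion models).** *Let $\hat x_1,\dots,\hat x_T:\mathbb R^d\to[-1,1]^d$ be $A$-Lipschitz networks, $A\ge2$, of total size $S\ge Td$, with*

$$
\frac1T\sum_{t=1}^TE\,\big|\hat x_t(W_t)-E[X_*\mid W_t]\big|^2\le\kappa^2.
$$

*For every $\varepsilon\in(0,1/2]$, there is an $(AdT/(\tau\varepsilon))^C$-conditioned standard VAE $V$ of size at most $(S+\log(A/(\tau\varepsilon)))^C$ with*

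$$
\operatorname{Gap}(V)\le\frac{\kappa^2}{2\tau^2}+\frac d{\tau^2T}+\varepsilon.
$$

By (2), this bounds both the error of the generator and the error of the mean-field posterior. Approximation results for denoisers therefore transfer to model (1) with polynomial overhead. Combined with the argument of Barron and Cover (1991), the same is true of sample complexity.

**Corollary 4 (Estimation).** *Let $X_1,\dots,X_n$ be independent with density $p$, where $n\ge2$. Let $\hat V$ maximize $\sum_iL_V(X_i)$ over standard VAEs of size at most $N$. Then*

$$
E\int\big(\sqrt p-\sqrt{p_{\hat V}}\big)^2\le\min_{\mathrm{size}(V)\le N}\operatorname{Gap}(V)+\frac{2(N+1)}n.
$$

*If $p$ is supported in $[-A,A]^d$ and $N\ge(S+\log(An))^C$, the minimum is at most $\inf_H\operatorname{Gap}(H)+1/n$. The infimum runs over all $A$-regular Gaussian hierarchies of size at most $S$, of any depth and layer dimension.*

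For the smoothed distributions of Corollary 3, that corollary bounds the minimum instead.

It remains to ask whether $\sigma$ has to be as small as (7) permits. A *black-box conversion* is a pair of procedures that evaluate $(\mu,s)(x)$ and $f(z)$ by adaptively calling the circuits of a finite hierarchy $H$. They may use unlimited computation between calls and share random bits that are independent of $H$. Before it is compiled into networks, the construction of Section 2 is of this type and makes $O(T)$ calls.

**Theorem 5.** *The following hold for model (1) with any latent dimension and any measurable $f,\mu,s$.*

*(i) If $p$ is uniform on $[0,1]^d$, then $\operatorname{Gap}(V)\ge c\,d\min(\sigma,1/2)$.*

*(ii) Let $d\ge20$ be even, let $\sigma\le1$, and let $B\ge8d\log(e/\sigma)$ be an integer. Consider any black-box conversion with noise level $\sigma$ that makes at most $2^{d/8}$ calls per evaluation. There is a finite hierarchy $H$ of depth 2 and width at most $2B$ such that, for $p=p_H$,*

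$$
\operatorname{Gap}(H)=0\qquad\text{and}\qquad E\operatorname{Gap}(V)\ge d/20.
$$

Thus, when the depth is polynomial in $d/\varepsilon$, the bound (7) has the optimal order for black-box conversions. The example in (ii) is related to the samplable but incompressible sources of Wee (2004).

## 4 Discussion

Up to polynomial factors in network size, stochastic depth and autoregressive Gaussian encoders do not improve the attainable ELBO. For Markov hierarchies with layers of dimension $O(d)$, this remains true when variances and Lipschitz constants must be polynomially bounded. Much wider hierarchies do have an advantage at limited precision, at least against black-box conversions.

Our results concern representation and global maximizers of the ELBO. They do not show that gradient descent finds the networks we construct. The decoder performs the computation of the whole hierarchy, so sampling is no faster, and the latent coordinates need not be interpretable. We have not optimized the polynomial exponents, and we do not know whether Theorem 5(ii) extends beyond black-box conversions under a standard complexity assumption.

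## Appendix A: Proofs

### A.1 Proof of Proposition 1

For fixed $w$, the map $u\mapsto w'$ in (3) has Jacobian determinant $1/q_t(w'\mid w)$. For fixed $w'$, the map $w\mapsto u'$ has Jacobian determinant $p_t(w\mid w')$. By the change of variables formula,

$$
p_c(x,u)=p_H(x,w)/q(w\mid x),
$$

where $w=(w_1,\dots,w_T)$ is the trajectory started from $(x,u)$.

Given $c_1,\dots,c_{t-1}$, the vector $u_{t-1}+c_t\bmod1$ is uniform. The trajectory therefore has law $q(\cdot\mid x)$, which proves the first claim. Integrating over $p\otimes\mathrm{Unif}$ gives $E_c\mathrm{KL}(p\otimes\mathrm{Unif}\,\|\,p_c)=\operatorname{Gap}(H)$, and the second claim follows. ∎

### A.2 Proof of Theorem 2

By (5), we have $\alpha\le2^{-\beta}$, $d\alpha\le c_0\varepsilon$ and $\alpha^{11}\le h\le\alpha^{10}$. Put $g=h^{12}$ and, for a large universal constant $C_1$,

$$
\omega(x)=\frac2{h^2}\,\#\{j:\operatorname{dist}(x_j,h\mathbb Z)<2h^4\}+\frac{C_1d}{\sigma^2}\,\#\{j:\operatorname{dist}(x_j,g\mathbb Z)<g^2\}.
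$$

The average of $\omega$ over any tile is $8dh+2C_1d^2h^2\le\varepsilon/2$. The bound on the gap thus follows from the pointwise inequality

$$
E\,L_V(x)\ge L_H(x)-\varepsilon/2-\omega(x),\qquad x\in[0,1)^d,\tag{8}
$$

which we now prove.

**Step 1: The intervals reproduce the ELBO.** If $\Gamma$ is unbroken, induction on $t$ shows that all points of $\{w_0\}\times[r_0,r_0+\eta)$ follow the same path. After $t$ steps, their image is $\{w_t\}\times[r_t,r_t+\eta\lambda_t)$. Since every $G_t$ is injective, the intervals $J^1$ of distinct blocks are disjoint subsets of $[\alpha,1)$. The intervals $J^0$ partition $[0,\alpha)$. Hence the $J(\Gamma)$ are disjoint for every choice of shifts.

Fix $x\in\Gamma$. We may assume $L_H(x)>-\infty$. Then the $P_t$ are positive along every path of positive $Q$-probability, so no step is undefined.

Given $c_1,\dots,c_{t-1}$, the point $\rho_t$ is uniform on a translate of the grid of mesh $2^{-K}$ in $[0,1)$. It falls in each $I^Q_t(w'\mid w_{t-1})$ with probability exactly $Q_t(w'\mid w_{t-1})$, because the endpoints are multiples of $2^{-K}$. The path therefore has law $Q$, and

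$$
E\lambda_t\le\sum_{w_t}\ \sum_{w_1,\dots,w_{t-1}}\prod_{i\le t}P_i(w_{i-1}\mid w_i)\le\sum_{w_t}1.\tag{9}
$$

Indeed, the inner sum is the probability of $w_0$ given $w_t$ under $P$. Thus $E\lambda_t\le2^B$ for all $t$, and $E\lambda_{T+1}\le1$.

The block can break at step $t$ only if $\rho_t$ lies less than $\eta\lambda_{t-1}$ to the left of one of at most $2^B$ endpoints. Since $\eta\le2^{-2B}\alpha$,

$$
\theta:=\Pr(\Gamma\text{ is broken})\le(T+1)\,2^B(\eta2^B+2^{-K})\le2(T+1)\alpha.
$$

We always have $\psi(x)\ge\alpha$, and $\psi(x)\ge(1-\alpha)2^{d\beta}\lambda_{T+1}$ if $\Gamma$ is unbroken. Jensen's inequality and (9) give $E[\mathbf 1_{\text{broken}}\log\lambda_{T+1}]\le\theta\log(1/\theta)$. By (4),

$$
\begin{aligned}
E\log\psi(x)&\ge L_H(x)+\log(1-\alpha)-\theta\Big(B\log2+\log\frac1\theta+\log\frac1\alpha\Big)\\
&\ge L_H(x)-CTB\sqrt\alpha.
\end{aligned}\tag{10}
$$

**Step 2: The boxes have the right Gaussian mass.** From now on the shifts are fixed. We have $|J(\Gamma)|\ge\alpha|\Gamma|\ge\alpha^{5d}$, and at most two atoms meet $J(\Gamma)$ without being contained in it. Therefore

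$$
(1-2\alpha)|J(\Gamma)|\,\alpha^{-6d}\le n_\Gamma\le\alpha^{-6d}.
$$

It follows that $1/\alpha\le\nu\le(1+\alpha)\alpha^{-7}n_\Gamma^{-1/d}$. A small cube has side $v=(1-2\alpha)\alpha^6/\nu$. Using $h^d=\alpha^{7d}|\Gamma|$, we obtain

$$
v^d\ge(1-2\alpha)^{d+1}(1+\alpha)^{-d}\,\psi(x)\,h^d.
$$

In particular, $h^2\le\alpha h/2\le v\le\alpha^7$.

By Step 1, distinct tiles receive disjoint boxes. Each box $Z$ has Gaussian measure $v^d$ and lies in $[-R_0,R_0]^d$, where $R_0=\Phi^{-1}(1-\alpha)\in[1,1/\alpha]$. Mills' inequality gives $\phi_1(R_0)\ge\alpha R_0$, so

$$
h^2\le v\le\Delta_j\le\frac v{\alpha R_0}\le1.\tag{11}
$$

Consequently, $F_\Theta$ and its inverse are $(1/h)$-Lipschitz, and $h^6\le s_j^*\le h^4$. Moreover, $\log\phi_d$ varies on $Z$ by at most $\sum_jR_0\Delta_j\le d\alpha^6$. Hence

$$
\log\phi_d(\mu^*(x))+\sum_j\log\frac{s_j^*(x)}\sigma=\log\frac{\phi_d(\mu^*(x))\,|Z|}{h^d}\ge\log\psi(x)-Cd\alpha.\tag{12}
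$$

**Step 3: Implementation by networks.** In this step, "polynomial" refers to $S+\log(1/\varepsilon)$.

Algorithm 1 runs in polynomial time in exact rational arithmetic, since each iteration applies an affine map whose coefficients have $O(K)$ bits. The integers $n_\Gamma,\nu$ and the small cube of a tile are then computable exactly in polynomial time. Taylor expansion and bisection evaluate $\Phi$ on $\mathbb R$, and $\Phi^{-1}$ on $[\alpha,1-\alpha]$, to accuracy $h^C$ in time polynomial in $\log(1/h)$.

Rounding $x$ down to the grid $g\mathbb Z^d$ preserves its tile and changes $\mu^*(x)$ by at most $h^{11}$. From the rounded input we can thus compute $\mu^*(x)$ and $s^*(x)$ to accuracy $h^{10}$.

For the decoder, suppose that $z$ lies in a box $Z$, at distance at least $h^5/2$ from its boundary. Round $z$ down to the grid of mesh $2g/\alpha\le h^{11}/2$. The image of the rounded point under $\Phi$ is at distance at least $\alpha h^5/4$ from the boundary of its small cube. An approximation of accuracy $h^{12}$ therefore lies in the same small cube, and it identifies the atom.

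Let $y$ be the left endpoint of this atom. If $y<\alpha$, the block that owns the atom has number $\lfloor y/(\alpha|\Gamma|)\rfloor$. Otherwise we find the block by applying $G_{T+1}^{-1},\dots,G_1^{-1}$ to $(y-\alpha)/(1-\alpha)$. Running Algorithm 1 on this block yields $\nu$, and hence the small cube and the tile. We can thus compute $f^*(z)$ to accuracy $h^{10}$ in polynomial time. On all other inputs, the procedure is stopped after the same time and may return any point of $[0,1)^d$.

Convert these procedures into Boolean circuits, with the shifts hardwired, and apply Lemma 6 below with $2^{-\ell}=g$. For this purpose, rescale $z$ and $\mu$ from $[-1/\alpha,1/\alpha]^d$ to the unit cube, and write $s_j$ as $h^7$ plus an output in $[0,1]$. We obtain networks of polynomial size with the following properties.

- **(a)** On all of $\mathbb R^d$, we have $f\in[0,1]^d$, $|\mu|_\infty\le1/\alpha$ and $h^7\le s_j\le2$. All three networks are $h^{-C}$-Lipschitz.
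- **(b)** If $x\in[0,1)^d$ has every coordinate at distance at least $g^2$ from $g\mathbb Z$, then $|\mu(x)-\mu^*(x)|_\infty\le h^{10}$ and $|s(x)-s^*(x)|_\infty\le h^{10}$.
- **(c)** Call $z$ *exceptional* if some coordinate is within $2g^2/\alpha$ of $(2g/\alpha)\mathbb Z$. If $z\in Z$ is not exceptional and is at distance at least $h^5/2$ from $\partial Z$, then $|f(z)-f^*(z)|_\infty\le h^{10}$.

By (a), $V$ is $h^{-C}$-conditioned. This gives (7), by (5) and the inequality $\log B\le\log d+B/d$.

**Step 4: The ELBO of the VAE.** With $\xi\sim\mathcal N(0,I_d)$ and $z=\mu(x)+s(x)\xi$, direct calculation gives

$$
L_V(x)=\frac d2-\frac{E_\xi|x-f(z)|^2}{2\sigma^2}+\log\phi_d(\mu(x))+\sum_j\log\frac{s_j(x)}\sigma-\frac{|s(x)|^2}2.\tag{13}
$$

We claim that, for all $x\in[0,1)^d$,

$$
L_V(x)\ge\log\psi(x)-Cd\alpha-\omega(x).\tag{14}
$$

Property (a) gives $L_V(x)\ge-Cd/\sigma^2$, and $\log\psi(x)\le d\log(1/h)$ always holds. If the hypothesis of (b) fails, (14) therefore follows from the second term of $\omega$.

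Otherwise, let $\mathcal E$ be the event that $|\xi|_\infty\le1/h$ and $z$ is not exceptional. In each coordinate, the exceptional set is periodic, has relative measure $2g$, and has period less than $s_j(x)$. Its probability under $\mathcal N(\mu_j,s_j^2)$ is thus at most $Cg$. Hence

$$
\Pr(\mathcal E^c)\le2de^{-1/(2h^2)}+Cdg\le Cdg.
$$

Put $z^*=\mu^*(x)+s^*(x)\xi$, so that $F_\Theta(z^*)=\bar x+\sigma\xi$. On $\mathcal E$, this point lies in $\Theta$ at distance at least $h^4$ from the boundary. By (11), $z^*$ lies in $Z$ at distance at least $h^5$ from the boundary. By (b), $|z-z^*|_\infty\le2h^9$. Thus (c) applies, and

$$
|f(z)-\bar x-\sigma\xi|_\infty\le3h^8\qquad\text{on }\mathcal E.
$$

On $\mathcal E$ we also have $|x-\bar x-\sigma\xi|_\infty\le3h^4$, while on $\mathcal E^c$ we have $|x-f(z)|^2\le d$. Since $\sigma^2=h^{10}$,

$$
\frac{E_\xi|x-f(z)|^2}{2\sigma^2}\le\frac d2+\frac{|x-\bar x|^2}{2\sigma^2}+Cd^2h^2\le\frac d2+\omega(x)+Cd\alpha.
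$$

Replacing $(\mu,s)$ by $(\mu^*,s^*)$ in the logarithmic terms of (13) costs at most $Cdh^4$, and $|s|^2\le Cdh^8$. Now (12) proves (14).

Finally, take expectations over the shifts and use (10). By (5), $CTB\sqrt\alpha+Cd\alpha\le\varepsilon/2$ when $c_0$ is small enough. This proves (8). ∎

### A.3 Proof of Theorem 1

Let $H'$ be the finite hierarchy of Lemma 7 below. It has width $B\le Cm\log(AmT/\varepsilon)$. Rescale its data cube $[-R,R)^d$ to $[0,1)^d$, which adds the same constant to all ELBOs. Let $V'=(f,\mu,s,\sigma)$ be the random VAE constructed from $H'$ in Section A.2.

Independently, draw $\zeta$ uniformly from the grid of mesh $g^2$ in $[0,h)^d$. Let $V$ have encoder $x\mapsto(\mu,s)(x+\zeta)$ and decoder $f-\zeta$, so that $L_V(x)=L_{V'}(x+\zeta)$. For any $x$ and $j$, the two events counted in $\omega(x+\zeta)$ have probabilities at most $4h^3$ and $2g$. Hence $E\,\omega(x+\zeta)\le\varepsilon/2$.

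Since $|\zeta|_\infty$ is less than the side of a cell, (8) and Lemma 7 give

$$
E\,L_V(x)\ge E\,L_{H'}(x+\zeta)-\varepsilon\ge L_H(x)-2\varepsilon
$$

at every point corresponding to $[-A,A]^d$. Undoing the rescaling changes $M$ by at most a factor $CR$. The bounds on time, size and conditioning follow from Theorem 2 and Lemma 7. It remains to replace $\varepsilon$ by $\varepsilon/2$. The last assertion follows by integrating over $x$ and fixing a realization that does at least as well as the average. ∎

### A.4 Proofs of Corollaries 3 and 4

**Proof of Corollary 3.** We first bound the gap of the diffusion model. This is a standard mutual information computation; see Reeves and Pfister (2025).

Put $\Delta=1/(\tau^2(T+1))$, so that $\gamma_{t-1}-\gamma_t=\gamma_T=\Delta$. Realize $W_0,\dots,W_T$ as a Markov chain obtained from $X_*$ by adding independent Gaussian increments, and let $q_t$ be its transition kernels. Given $(W_t,X_*)$, the law of $W_{t-1}$ is

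$$
\mathcal N\Big(\frac{\gamma_tW_t+\Delta X_*}{\gamma_{t-1}},\ \frac\Delta{\gamma_{t-1}^2}I_d\Big).
$$

Define $p_t$ by replacing $X_*$ with $\hat x_t(W_t)$, and take $p_{T+1}=\mathcal N(0,\Delta^{-1}I_d)$. Call this hierarchy $H$.

Let $\operatorname{mmse}(\gamma)\le d$ be the least mean squared error in estimating $X_*$ from $X_*+\gamma^{-1/2}\xi$. It is nonincreasing in $\gamma$. By Guo et al. (2005), the mutual information between these two variables has derivative $\operatorname{mmse}(\gamma)/2$. Therefore

$$
\begin{aligned}
E\,\mathrm{KL}\big(\mathrm{Law}(W_{t-1}\mid W_t)\,\|\,p_t(\cdot\mid W_t)\big)&=\frac\Delta2E|X_*-\hat x_t(W_t)|^2-I(X_*;W_{t-1}\mid W_t)\\
&\le\frac\Delta2\Big(E\big|\hat x_t(W_t)-E[X_*\mid W_t]\big|^2+\operatorname{mmse}(\gamma_t)-\operatorname{mmse}(\gamma_{t-1})\Big).
\end{aligned}
$$

By convexity, $\mathrm{KL}(\mathrm{Law}(W_T)\|p_{T+1})\le\Delta d/2$. The gap is the sum of these divergences, so $\operatorname{Gap}(H)\le\kappa^2/(2\tau^2)+\Delta d$.

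The hierarchy is $A'$-regular for $A'=(AdT/(\tau\varepsilon))^{C_2}$, with $C_2$ large. Apply Theorem 1 with $A'$ and $\varepsilon/2$. The resulting $M$ is at most $(A')^C$, where $C$ does not depend on $C_2$. For all $x\in\mathbb R^d$,

$$
L_H(x)\le\log p_H(x)\le d\log A',\qquad L_V(x)\ge-CdM^4(1+|x|_\infty^2),
$$

the second bound following from (13). By the Gaussian tail of $p$, the region $|x|_\infty>A'$ contributes at most $(A')^Ce^{-c(A')^2}$ to $E_p[L_H-L_V]$. This is at most $\varepsilon/2$ when $C_2$ is large. Averaging over $V$ completes the proof. ∎

**Proof of Corollary 4.** Put $\varrho_V=\int\sqrt{p\,e^{L_V}}$. Since $e^{L_V}\le p_V$,

$$
\int(\sqrt p-\sqrt{p_V})^2\le2(1-\varrho_V)\le-2\log\varrho_V.
$$

For fixed $V$, the variable $\varrho_V^{-n}\exp\{\frac12\sum_i(L_V-\log p)(X_i)\}$ has mean one. There are at most $2^{N+1}$ candidates, so its value at $\hat V$ has mean at most $2^{N+1}$. Jensen's inequality gives

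$$
E[-2\log\varrho_{\hat V}]\le E\,\frac1n\sum_i(\log p-L_{\hat V})(X_i)+\frac{2(N+1)\log 2}n.
$$

By the definition of $\hat V$, the first term on the right is at most $\operatorname{Gap}(V)$ for every candidate $V$. The second assertion is Theorem 1 with $\varepsilon=1/n$. ∎

### A.5 Proof of Theorem 5

**Part (i).** Let $a=1-\Phi(3)$ and $\chi=\mathbf 1_{[0,\infty)}+a\mathbf 1_{[0,1]}-\frac a2\mathbf 1_{(1,2]}$. We claim that $E\chi(y+\xi)\le1$ for all $y\in\mathbb R$, where $\xi\sim\mathcal N(0,1)$. For $y\le3$, the expectation is at most $\Phi(3)+a=1$. For $y\ge3$ and $t\in[0,1]$, we have $\phi_1(t+1-y)/\phi_1(t-y)=e^{y-t-1/2}\ge2$, so the last term of $\chi$ outweighs the middle one.

Put $\sigma'=\min(\sigma,1/2)$. The density $p_V$ is a mixture of normal densities with covariance $\sigma'^2I_d$, so $E_{p_V}\prod_j\chi(x_j/\sigma')\le1$. The variational formula for the Kullback–Leibler divergence yields

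$$
\mathrm{KL}(p\|p_V)\ge E_p\sum_j\log\chi(x_j/\sigma')=d\sigma'\log\{(1+a)(1-a/2)\}.
$$

The last logarithm is a positive constant, and (2) gives the claim.

**Part (ii).** Take $\beta=1$, so that there are $2^d$ cells. Let $\mathcal G$ be a uniformly random set of $2^{d/2}$ cells, and let

$$
\Pi:\mathcal G\times\{0,1\}^{B-d/2}\to\{0,1\}^B
$$

be a uniformly random bijection. The encoder of $H$ forms $w_1$ by appending $B-d/2$ uniform bits to $w_0$. It then sets $w_2=\Pi(w_1)$, or a special symbol if $w_0\notin\mathcal G$. The generator draws $w_2$ uniformly from $\{0,1\}^B$, applies $\Pi^{-1}$ and discards the appended bits. Then $p_H$ is uniform on the union of the cells in $\mathcal G$, and the encoder is the exact posterior, so $\operatorname{Gap}(H)=0$.

Each call to $H$ can be answered with at most one *forward* query to $\Pi$ or one *inverse* query to $\Pi^{-1}$. Fix the random bits of the conversion, and let $N\le2^{d/8}$ bound its number of queries per evaluation. It suffices to show that $\mathsf g:=E_H\operatorname{Gap}(V)\ge d/20$. Suppose not.

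Consider three laws of $(H,x,z)$, under each of which $H$ is drawn as above.

- Under $\mathbb P_1$, we draw $x\sim p_H$ and $z\sim q(\cdot\mid x)$.
- Under $\mathbb P_2$, we draw $z$ from the prior and $x\sim\mathcal N(f(z),\sigma^2I_d)$.
- Under $\mathbb P_3$, we draw $x\sim p_H$ and, independently, $z$ from the prior.

Then $\mathrm{KL}(\mathbb P_1\|\mathbb P_2)=\mathsf g$. The decoder density is at most $\sigma^{-d}$, and $p_H\ge1$ on its support, so

$$
\mathrm{KL}(\mathbb P_1\|\mathbb P_3)\le\mathsf g+d\log(1/\sigma).
$$

We use twice the following consequence of data processing: for every event $F$,

$$
\mathbb P(F)\log\frac1{\mathbb P'(F)}\le\mathrm{KL}(\mathbb P\|\mathbb P')+\log2.\tag{15}
$$

The *encoder transcript* lists the queries and answers used to evaluate $(\mu,s)(x)$, and the *decoder transcript* lists those used to evaluate $f(z)$. Say that the decoder *discovers* a cell if that cell first appears in the decoder transcript in the answer to an inverse query. Let $F_0$ be the event that $x$ lies in a cell of $\mathcal G$ that the decoder does not discover.

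**Step 1: $F_0$ is unlikely under $\mathbb P_2$.** If $x\in[0,1)^d$, append to the decoder transcript a forward query at $[x]$. On $F_0$, one of at most $N+1$ forward queries names a previously unseen cell that belongs to $\mathcal G$. Given $z$, the decoder noise and the transcript so far, the unseen cells are exchangeable. Hence

$$
\mathbb P_2(F_0)\le\frac{(N+1)2^{d/2}}{2^d-N}\le4\cdot2^{-3d/8}.
$$

**Step 2: $F_0$ is likely under $\mathbb P_1$.** Under this law $[x]\in\mathcal G$ always. Concatenate the two transcripts, with the encoder first. Let $F_1$ be the event that an inverse query, whose answer does not follow from an earlier pair in the concatenation, returns a string with cell $[x]$. Given $\mathcal G$, $x$, the encoder noise and the past, such an answer is uniform over the unused inputs of $\Pi$. Therefore

$$
\mathbb P_1(F_1)\le\frac{2N\,2^{B-d/2}}{2^B-2N}\le\frac14.
$$

Let $F_2$ be the event that some pair $(y,\Pi(y))$ first enters the encoder transcript through a forward query and first enters the decoder transcript through an inverse query. If the decoder discovers $[x]$, then $F_1$ or $F_2$ occurs.

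We first bound $F_2$ under $\mathbb P_3$. Fix $i,j\le N$. Condition on $\mathcal G,x,z$, the first $i-1$ entries of the encoder transcript and the first $j-1$ entries of the decoder transcript. These determine the next query of each procedure. For these two queries to witness $F_2$, they must be a forward query $y$ and an inverse query $y'$ with $\Pi(y)=y'$, and the pair $(y,y')$ must appear in neither partial transcript. This has conditional probability at most $1/(2^B-2N)$. Summing over $i,j$ gives $\mathbb P_3(F_2)\le2^{1+d/4-B}$.

By (15) and the assumption on $B$,

$$
\mathbb P_1(F_2)\le\frac{d\log(e/\sigma)}{(B-1-d/4)\log2}\le\frac14.
$$

Hence $\mathbb P_1(F_0)\ge1/2$.

**Step 3: Conclusion.** Applying (15) to $F_0$ gives $\mathsf g\ge(3d/16-2)\log2$. This exceeds $d/20$ for $d\ge20$, a contradiction. ∎

### A.6 Technical lemmas

**Lemma 6.** *Suppose that a Boolean circuit of size $N$ maps the first $\ell$ binary digits of $d$ numbers in $[0,1)$ to the binary expansions of $d'$ numbers in $[0,1)$. In time polynomial in $N,d,d',\ell$, one can construct a $2^{2\ell}$-Lipschitz network $\mathbb R^d\to[0,1]^{d'}$ that agrees with the circuit at every $y\in[0,1)^d$ whose coordinates are all at distance at least $2^{-2\ell}$ from $2^{-\ell}\mathbb Z$.*

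*Proof.* First clip each input to $[0,1]$. The $k$-fold iterate of the tent map on $[0,1]$ is $y\mapsto2\operatorname{dist}(2^{k-1}y,\mathbb Z)$, and it is a network with $O(k)$ units (Telgarsky, 2016). Take $k=i+1$ and evaluate at $y/2+2^{-i-2}$. This shows that, for $i\le\ell$, the function

$$
y\mapsto\tfrac12+2^{2\ell-i}\Big(\tfrac14-\operatorname{dist}\big(2^{i-1}y+\tfrac14,\mathbb Z\big)\Big),
$$

clipped to $[0,1]$, is a network with $O(\ell)$ units. It is $2^{2\ell}$-Lipschitz, and it equals the $i$th binary digit of $y$ at the stated points.

Replace the gates AND, OR and NOT by $\min$, $\max$ and $t\mapsto1-t$. These preserve $[0,1]$ and are 1-Lipschitz in the maximum norm, so the Lipschitz bound holds at every gate. Finally, sum the output digits with weights $2^{-i}$. ∎

**Lemma 7.** *Let $H$ be as in Theorem 1, and put $U=AmT/\varepsilon$. In time $(S+\log U)^C$, one can construct a finite hierarchy $H'$ of depth $T$ and width at most $Cm\log U$, on a cube $[-R,R)^d$ with cells of side $\delta$, where $2A\le R\le U^C$, such that*

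$$
L_{H'}(x')\ge L_H(x)-\varepsilon\qquad\text{whenever }|x|_\infty\le A\text{ and }|x'-x|_\infty\le\delta.
$$

*Proof.* Let $R$ be a power of two in $[U^{C_3},2U^{C_3}]$, with $C_3$ large, and let $\delta=R^{-4}$. Divide $[-R,R)$ into $k=2R/\delta$ bins.

We discretize each scalar normal factor of $H$ as follows. Evaluate its mean and standard deviation at the bin centres of its arguments. Let $\pi(i)$ be the probability that the resulting normal variable, clipped to $[-R,R]$, falls in bin $i$. Approximate the distribution function of $(1-1/R)\pi(i)+1/(Rk)$ to accuracy $1/(4Rk)$ by dyadic numbers with $O(\log R)$ bits, keeping the end values 0 and 1. The resulting probabilities $\pi'(i)$ satisfy

$$
(1-1/R)\,\pi(i)+\frac1{2Rk}\le\pi'(i)\le\pi(i)+\frac2{Rk}.\tag{16}
$$

Nesting the scalar intervals, one coordinate after another, puts each kernel in interval form. Outcomes are located by binary search. This gives the claimed running time and width.

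There are $n=2Tm+d\le3U$ scalar factors in all. When its arguments and its value lie in $[-R,R]$, the logarithm of each normal density is $\Lambda$-Lipschitz, with $\Lambda\le CA^6R^2$. Changing the arguments by at most $2\delta$ changes the normal law by at most $CA^2\delta$ in total variation.

Couple, one coordinate at a time, the encoder path $w$ of $H$ started at $x$ with the encoder path of $H'$ started at $[x']$. Let $\mathcal E$ be the event that $|w|_\infty\le R/2$ and the discrete path consists of the bins of $w$. By (16) and Markov's inequality, the coupling can be chosen so that

$$
\Pr(\mathcal E^c)\le\frac{2A(1+A)}R+n\Big(\frac1R+CA^2\delta\Big)\le\frac{CU^3}R.
$$

Write $p_j,q_j$ for the values of the continuous factors along $w$, and $P_j,Q_j$ for the values of the discrete factors along the discrete path. Then $L_H(x)=EY$ and $L_{H'}(x')=EY'$, where

$$
Y=\sum\log p_j-\sum\log q_j,\qquad Y'=\sum\log(P_j/\delta)-\sum\log(Q_j/\delta).
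$$

On $\mathcal E$, (16) gives

$$
\log(P_j/\delta)\ge\log p_j-2\Lambda\delta-\frac2R,\qquad \log(Q_j/\delta)\le\log q_j+2\Lambda\delta+\frac1{R^2q_j}.
$$

Also $E[\mathbf 1_{\mathcal E}/q_j]\le2R$, because $q_j$ is the conditional density of a coordinate that lies in $[-R,R]$ on $\mathcal E$. Hence $E[(Y-Y')\mathbf 1_{\mathcal E}]\le Cn(\Lambda\delta+1/R)$.

On the whole probability space, $Y'\ge-Cn\log R$ by (16). Moreover, $Y\le Cn\log A+\frac12\sum_j\xi_j^2$, where the $\xi_j$ are the standard normal innovations of the encoder. The Cauchy–Schwarz inequality now yields

$$
L_H(x)-L_{H'}(x')\le Cn(\Lambda\delta+1/R)+Cn\sqrt{U^3/R}\,\log R.
$$

For $C_3$ large, this is at most $1/U\le\varepsilon$. ∎
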